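# False Sinks in Linear Acyclic Causal Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gigliotti and Robeva detect a sink of a Linear Non-Gaussian Acyclic Model (LiNGAM) by testing whether a matrix of second- and third-order moments drops rank. We determine all moments for which a prescribed set of vertices passes this test, assuming only that the covariance matrix is positive definite. If the variables do not split into uncorrelated groups, then every vertex passes if and only if either the third moments vanish or, up to scaling, the moments have the form of multinomial, Poisson or gamma–Poisson counts added along a forest. We deduce the irreducible components of this set of moments, and show that the linear combinations which pass the test form subspaces and deformed root systems of type A. The result also characterizes the second and third moments of all random vectors in which each coordinate has a linear regression on the others.

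## 1 Introduction

A linear structural equation model on a directed acyclic graph (DAG) $G=(V,E)$ describes a random vector $X$ by the equations

$$X_i=\sum_{j\to i\in E}\lambda_{ji}X_j+\varepsilon_i,\qquad i\in V. \tag{1}$$

If the errors are independent and non-Gaussian, the model is a LiNGAM, and the distribution of $X$ determines $G$ [13]. For skewed errors, much can already be read from the moments $s_{ij}=\mathbb E[X_iX_j]$ and $t_{ijl}=\mathbb E[X_iX_jX_l]$ [1, 14].

Gigliotti and Robeva [6] characterize these moments by one rank condition for each vertex. They then propose a test for sinks, which uses a smaller matrix and requires no knowledge of $G$. Every sink passes this test. In this work we ask which other vertices can pass, and in particular when all vertices do, so that the test says nothing about the causal order.

With $n$ variables, this imposes about $n^3/2$ equations on about $n^3/6$ moments. The equations nevertheless have many skewed solutions, and we find all of them (Theorem 3.3). Although no graph appears in the equations, each connected skewed solution comes from a tree.

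The following example shows that total failure occurs even for a LiNGAM with identically distributed errors.

**Example 1.1.** Let $G$ be $1\to2\to3$, with unit edge weights and centered standard exponential errors. Then $s_{ij}=\min(i,j)$ and $t_{ijl}=2\min(i,j,l)$. The test matrix of vertex $1$, without its repeated column, is

$$\begin{bmatrix}s_{12}&s_{13}&t_{122}&t_{123}&t_{133}\\ s_{22}&s_{23}&t_{222}&t_{223}&t_{233}\\ s_{23}&s_{33}&t_{223}&t_{233}&t_{333}\end{bmatrix}=\begin{bmatrix}1&1&2&2&2\\2&2&4&4&4\\2&3&4&4&6\end{bmatrix}.$$

It has rank $2$, so the source passes the sink test. Vertices $2$ and $3$ pass as well.

Section 2 states the problem and reviews related work. Section 3 contains the classification and the list of irreducible components. In Section 4 we derive further equations which the test implies. The longer proofs are collected in Section 5. Section 6 gives applications to LiNGAMs, linear regressions and mean-independent models, and Section 7 lists open questions.

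## 2 Background

### 2.1 Preliminaries

Let $n=|V|$. A *pair* $(S,T)$ consists of a real positive definite matrix $S=(s_{ij})$ and a real symmetric tensor $T=(t_{ijl})$, both indexed by $V$. We think of them as the second and third moments of a centered vector $X$, but we do not assume (1).

As in [6], $S_{A,B}$ is a submatrix of $S$, and $T_{A,B\times C}$ is the matrix with entry $t_{abc}$ in row $a$ and column $(b,c)$. The population version of the test matrix of [6, Section 6] is

$$L_v:=\begin{bmatrix}S_{V,V\setminus v}&T_{V,(V\setminus v)\times(V\setminus v)}\end{bmatrix}.$$

Its rank is $n-1$ or $n$, since $S$ is invertible.

**Definition 2.1.** A vertex $v$ *passes* if $L_v$ has rank $n-1$. We write $\mathcal Z$ for the set of pairs at which every vertex passes.

**Problem 2.2.** Given $W\subseteq V$, find all pairs at which every vertex of $W$ passes. In particular, describe $\mathcal Z$.

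### 2.2 Prior work

#### Linear non-Gaussian models

The second and third moments of a LiNGAM were characterized for polytrees in [1] and for all DAGs in [6, Theorem 3.1]. For a sink $v$, the matrix in that theorem has third-order columns indexed by $(V\setminus v)\times V$. The matrix $L_v$ omits the columns $(j,v)$.

Tests for sources are used by Wang and Drton [14]. Mesters, Ribot, Seigal and Zwiernik [11] extend them to errors which are only mean independent. They prove that the causal order is generically identifiable, and point out that elliptical distributions are exceptions.

#### Linear regressions

A vertex $v$ passes whenever $\mathbb E[X_v\mid X_{V\setminus v}]$ is linear. Requiring linear regressions among all linear combinations of the variables forces elliptical symmetry [8]. Requiring them only among the coordinates is much weaker, and is the setting of Hammersley's harnesses [7] and of Kingman [9].

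Many examples are classical. They include Lévy processes [10], of which Example 1.1 is an instance, and the multinomial and negative multinomial distributions; see [2] and the survey [15]. The count distributions below also occur in Casalis's classification of simple quadratic exponential families [3]. That classification assumes a whole exponential family with a prescribed form of variance function.

#### Quasi-invariants

Passing is a Neumann condition on a hyperplane for the cubic defined by $T$. Polynomials satisfying such conditions are called quasi-invariants [4, 5]. Weighted power sums are known to be quasi-invariants of deformed root systems of type A [12], and this is the idea behind Lemma 3.5.

Thus the examples come from known constructions. Our contribution is the proof that there are no others, for any covariance matrix.

### 2.3 Notation

Let $H$ be the real vector space with basis $(X_v)_{v\in V}$ and inner product $\langle X_i,X_j\rangle=s_{ij}$. We regard $T$ as a symmetric trilinear form on $H$ and set $f(x)=T(x,x,x)$.

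Let $K=(k_{ij})=S^{-1}$ and $Y_i=\sum_jk_{ij}X_j$. Then

$$\langle Y_i,X_j\rangle=\delta_{ij},\qquad \langle Y_i,Y_j\rangle=k_{ij}.$$

The *concentration graph* $\Gamma$ joins distinct $i,j\in V$, written $i\sim j$, when $k_{ij}\ne0$.

The left kernel of $S_{V,V\setminus v}$ is spanned by row $v$ of $K$. Hence $v$ passes if and only if $y=Y_v$ satisfies

$$T(y,x,x')=0\quad\text{for all }x,x'\perp y. \tag{2}$$

Equivalently, the linear form $\langle y,x\rangle$ divides the quadratic form $T(y,x,x)$. We say that a nonzero vector $y\in H$ *passes* if it satisfies (2).

## 3 Algebraic characterization of passing sets

An *in-forest* is a DAG $F$ on $V$ in which each vertex has at most one child. We write $c(v)$ for the child of $v$. If $v$ has no child we put $c(v)=o$, where $o$ is a new symbol. The errors of the model on $F$ with unit weights are

$$N_v=X_v-\sum_{u:\,c(u)=v}X_u.$$

They form a basis of $H$, and we write $x=\sum_vx_vN_v$.

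**Definition 3.1.** Choose an in-forest $F$, numbers $m_v>0$ and $e_v\in\{0,1\}$, and $\kappa\in\mathbb R$, of one of two kinds:

- *ordinary:* all $e_v=1$, and $1+\kappa\sum_vm_v>0$;
- *mixed:* exactly one vertex $*$ has $e_*=0$, this vertex is isolated in $F$, and $\kappa>0$.

Put $p_1=\sum m_vx_v$, $p_2=\sum e_vm_vx_v^2$ and $p_3=\sum e_vm_vx_v^3$. We call $(S,T)$ a *count pair* if, after multiplying each $X_v$ by a nonzero constant, some such choice gives

$$\langle x,x\rangle=p_2+\kappa p_1^2, \tag{3}$$

$$f(x)=p_3+3\kappa p_1p_2+2\kappa^2p_1^3. \tag{4}$$

**Remark 3.2.** In the ordinary case, (3) and (4) are the second and third cumulants given by the generating function

$$-\kappa^{-1}\log\Big(1-\kappa\sum_vm_v(\exp x_v-1)\Big).$$

- For $\kappa=0$, read as a limit, the $N_v$ are independent centered Poisson counts.
- For $\kappa=-1/N$, they are the centered counts in $n$ of the $n+1$ cells of a multinomial with $N$ trials. The definition allows any real $N>\sum m_v$.
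- For $\kappa>0$, they are centered versions of counts which, given a gamma variable $Z$ of mean $1$ and variance $\kappa$, are independent Poisson with means $m_vZ$.

In the mixed case, $m_*Z$ itself takes the place of one count.

Now fix $W\subseteq V$. For each connected component $C$ of the induced graph $\Gamma[W]$, let $H_C=\operatorname{span}(Y_v:v\in C)$. Let $H_0=\operatorname{span}(X_u:u\notin W)$. Then

$$H=H_0\oplus\bigoplus_CH_C$$

is an orthogonal decomposition. The residuals of the $X_v$, $v\in C$, after projection onto $H_0$ form the basis of $H_C$ dual to $(Y_v)_{v\in C}$. Let $(S_C,T_C)$ be the moments of these residuals. Since $S_C^{-1}=K_{C,C}$, this pair has a connected concentration graph.

Our main theorem solves Problem 2.2.

**Theorem 3.3.** *Every vertex of $W$ passes if and only if both of the following hold.*

1. *There are linear forms $h_C$ on $H_0$ such that, for all $z\in H_0$ and $y_C\in H_C$,*
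$$f\Big(z+\sum_Cy_C\Big)=f(z)+\sum_C\Big(3h_C(z)\langle y_C,y_C\rangle+f(y_C)\Big).$$
2. *For each $C$, either $T_C=0$ or $(S_C,T_C)$ is a count pair.*

*In particular, if $\Gamma$ is connected, then $(S,T)\in\mathcal Z$ if and only if $T=0$ or $(S,T)$ is a count pair.*

The restriction of $f$ to $H_0$ and the forms $h_C$ are arbitrary. As far as third moments can tell, the variables outside $W$ affect each block of residuals only by rescaling its covariance matrix.

**Example 3.4** (Example 1.1 continued). After halving each variable, the errors have second and third moments $1/4$. This is a count pair with $F=G$, $m_v=1/4$ and $\kappa=0$.

For a mixed pair, let $X_1$ be gamma, let $X_2,\dots,X_n$ be conditionally independent Poisson variables with mean $X_1$, and center. Here $F$ has no edges. The common cause $X_1$ passes, as do all its effects.

The next lemma shows that count pairs lie in $\mathcal Z$. Let $(w_v)$ be the basis dual to $(N_v)$, so that $\langle w_v,x\rangle=x_v$. Put $w_o=0$, $x_o=0$ and $\ell=\kappa p_1$. Since $X_u$ is the sum of the $N_v$ over $u$ and its ancestors in $F$, we have

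$$Y_v=w_v-w_{c(v)}. \tag{5}$$

**Lemma 3.5.** *Assume (3). Then (4) is equivalent to*

$$T(w_v,x,x)=e_vx_v^2+2\ell x_v\quad\text{for all }v\in V. \tag{6}$$

*Every vertex of a count pair passes.*

*Proof.* By (3),

$$N_u=e_um_uw_u+\kappa m_u\sum_vm_vw_v.$$

This change of basis turns (6) into the equivalent system

$$T(N_u,x,x)=e_um_u(x_u^2+2\ell x_u)+\kappa m_u(p_2+2\ell p_1),\qquad u\in V.$$

The left side is $\frac13\partial f/\partial x_u$, and the right side is one third of the same derivative of the right side of (4). This proves the equivalence.

If $e_v=1$, then (5) and (6) give

$$T(Y_v,x,x)=(x_v-x_{c(v)})(x_v+x_{c(v)}+2\ell).$$

If $e_v=0$, then $c(v)=o$ and $T(Y_v,x,x)=2\ell x_v$. In both cases $\langle Y_v,x\rangle=x_v-x_{c(v)}$ is a factor. ∎

The converse is the main step.

**Lemma 3.6.** *If $(S,T)\in\mathcal Z$, $\Gamma$ is connected and $T\ne0$, then $(S,T)$ is a count pair.*

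*Proof sketch.* Dividing $T(Y_v,x,x)$ by $2\langle Y_v,x\rangle$ produces a point $g_v\in H$. The symmetry of $T$ forces the lines $g_v+\mathbb RY_v$ of adjacent vertices to meet. On each line, the meeting points lie among two points placed symmetrically about $g_v$. The resulting segments have independent directions, so they form a tree, from which we read off $F$, $m$ and $\kappa$. The complete proof is in Section 5.1.

One consequence involves only the zero pattern of $K$.

**Corollary 3.7.** *Suppose that $\Gamma$ is connected and has a cycle whose vertices do not form a clique. Then every vertex passes if and only if $T=0$.*

### The irreducible components of $\mathcal Z$

Joining each $v$ to $c(v)$ by an edge labeled $v$ turns an in-forest into a tree with $n$ labeled edges and root $o$. The components of $\mathcal Z$ do not depend on the root. Below, a *forest with edge set $A$* is undirected, has its edges labeled bijectively by $A$, and has unlabeled vertices, none of them isolated.

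**Theorem 3.8.** *The irreducible components of the Zariski closure of $\mathcal Z$ correspond bijectively to the choices of*

- *a set $B\subseteq V$ which is empty or has at least four elements, and*
- *a forest $\tau$ with edge set $V\setminus B$, in which at most one tree is a single edge.*

*If $\nu(\tau)$ is the number of trees with at least two edges, then the component has dimension*

$$\binom{|B|+1}{2}+2(n-|B|)+\nu(\tau).$$

*Its generic concentration graph is the disjoint union of the clique on $B$ and the line graph of $\tau$.*

For $n=2,3,4$ there are $1$, $7$ and $45$ components. For $n\ge2$, exactly $(n+1)^{n-2}$ components have a generic point with $\Gamma$ connected and $T\neq0$. Indeed, there are $(n+1)^{n-1}$ in-forests by Cayley's formula, and each edge-labeled tree has $n+1$ distinct rootings.

## 4 Additional equations

If several vertices pass, then (2) also holds for vectors other than the $Y_v$. For count pairs we can list them.

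**Lemma 4.1.** *Under (3) and (4), the passing vectors are the nonzero multiples of the $w_v$, and of the $w_u-w_v$ with $u\ne v$ and $e_u=e_v=1$.*

*Proof.* Let $y=\sum y_vw_v\ne0$. By (6), $y$ passes if and only if $\sum y_vx_v$ divides $Q=\sum e_vy_vx_v^2$.

Suppose that the pair is mixed and $y_*\ne0$. Since $Q$ does not involve $x_*$, divisibility means $Q=0$, that is, $y\in\mathbb Rw_*$.

Otherwise the rank of $Q$ is the number of nonzero $y_v$. A product of two linear forms has rank at most two. If one coefficient is nonzero, divisibility holds. If exactly $y_u$ and $y_v$ are nonzero, it is equivalent to the vanishing of $Q$ at $(x_u,x_v)=(y_v,-y_u)$, that is, to $y_u+y_v=0$. ∎

Together with Theorem 3.3, this describes the passing vectors of every pair.

**Theorem 4.2.** *For any pair $(S,T)$, the passing vectors lie in a union of mutually orthogonal subspaces of $H$. In each of these subspaces $J$, of dimension $b$, the passing vectors are one of the following:*

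1. *all nonzero vectors of $J$;*
2. *the nonzero multiples of the $w_u$ and of the $w_u-w_v$ with $u<v\le b$, for a basis $w_1,\dots,w_b$ of $J$;*
3. *the nonzero multiples of the $w_u$ and of the $w_u-w_v$ with $u<v<b$, for a basis $w_1,\dots,w_b$ of $J$.*

*Hence the number of passing lines is either infinite or at most $\binom{n+1}2$. Ordinary count pairs attain this bound.*

Case 2 is the root system $A_b$ with a deformed inner product, and case 3 is a degeneration of it.

## 5 Proofs

### 5.1 Proof of Theorem 3.3

*Proof of Lemma 3.6.* If $n=1$, rescale so that $s_{11}=t_{111}$ and take $\kappa=0$. Assume now that $n\ge2$, so that every vertex has a neighbor in $\Gamma$.

**Step 1: a line for each vertex.** Since $i$ passes, there is a unique $g_i\in H$ with

$$T(Y_i,x,x')=\langle Y_i,x\rangle\langle g_i,x'\rangle+\langle g_i,x\rangle\langle Y_i,x'\rangle. \tag{7}$$

For $i\neq j$, the identity $T(Y_i,Y_j,\cdot)=T(Y_j,Y_i,\cdot)$ reads

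$$k_{ij}g_i+\langle g_i,Y_j\rangle Y_i=k_{ij}g_j+\langle g_j,Y_i\rangle Y_j.$$

If $k_{ij}=0$, the independence of $Y_i$ and $Y_j$ gives $\langle g_i,Y_j\rangle=0$. Therefore

$$g_i+\mathbb RY_i\subseteq Y_j^\perp\qquad(i\ne j,\ i\not\sim j). \tag{8}$$

If $i\sim j$, put $\theta_{ij}=\langle g_i,Y_j\rangle/k_{ij}$. Then

$$a_{ij}:=g_i+\theta_{ij}Y_i=g_j+\theta_{ji}Y_j,\qquad g_i-\theta_{ij}Y_i\perp Y_j. \tag{9}$$

**Step 2: a segment on each line.** Let $j$ and $l$ be distinct neighbors of $i$. If $j\sim l$, consider the identity

$$(a_{ij}-a_{il})+(a_{il}-a_{jl})+(a_{jl}-a_{ij})=0.$$

Its three terms are multiples of $Y_i$, $Y_l$ and $Y_j$. Each term therefore vanishes, and $\theta_{ij}=\theta_{il}$.

If $j\not\sim l$, then $a_{ij}\in g_j+\mathbb RY_j$ is orthogonal to $Y_l$ by (8). Thus

$$0=\langle g_i+\theta_{ij}Y_i,Y_l\rangle=k_{il}(\theta_{il}+\theta_{ij}),$$

and $\theta_{ij}=-\theta_{il}$.

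So $\theta_i=|\theta_{ij}|$ does not depend on the neighbor $j$. Call $g_i\pm\theta_iY_i$ the *ends* of $i$, and call $i$ a *loop* if $\theta_i=0$. Let $P\subset H$ be the set of all ends. We claim that

$$z\perp Y_j\quad\text{whenever }z\in P\text{ is not an end of }j. \tag{10}$$

Indeed, $z$ is an end of some $i\ne j$. If $i\not\sim j$, apply (8). If $i\sim j$, then $z\ne a_{ij}$, because $a_{ij}$ is an end of $j$. So $z=g_i-\theta_{ij}Y_i$, and (9) applies.

**Step 3: the segments form a tree.** Form a multigraph on $P$ in which each $i\in V$ is an edge joining its ends. It is connected, because $\Gamma$ is connected and neighbors share an end. A cycle of non-loop edges would give a linear relation among the $Y_i$. Hence the non-loop edges form a tree on $P$.

Let $i\sim j$ have ends $a,b$ and $a,b'$, where $a=a_{ij}$, $b=g_i-\theta_{ij}Y_i$ and $b'=g_j-\theta_{ji}Y_j$. By (9), we have $b\perp a-b'$ and $b'\perp a-b$. This gives

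$$\langle a,b\rangle=\langle b,b'\rangle=\langle a,b'\rangle.$$

By connectivity, the inner product of the two ends of $i$ is a constant $\kappa$, the same for all $i$, loops included.

Let $z\neq z'$ be points of $P$. By (10), $z$ is orthogonal to every edge after the first on the tree path from $z$ to $z'$. Hence

$$\langle z,z'\rangle=\kappa\qquad\text{for all distinct }z,z'\in P. \tag{11}$$

**Step 4: there is at most one loop.** Let $i$ be a loop. Then $g_i\perp Y_j$ for all $j\ne i$, so $g_i\in\mathbb RX_i$. Also $\langle g_i,g_i\rangle=\kappa$.

Suppose that $g_i=0$. For each neighbor $j$ we have $a_{ij}=0$, and so

$$0=\langle g_j+\theta_{ji}Y_j,Y_i\rangle=2\theta_{ji}k_{ij}.$$

Thus $j$ is also a loop with $g_j=0$. By connectivity all the $g_j$ vanish, and (7) gives $T=0$, a contradiction. Therefore $g_i\ne0$ and $\kappa>0$.

Two loops $i\ne j$ would give distinct points $g_i\in\mathbb RX_i$ and $g_j\in\mathbb RX_j$ of $P$. By (11), their squared distance would be $\kappa-2\kappa+\kappa=0$, which is impossible.

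**Step 5: the parameters.** For $z\in P$ put $r(z)=\langle z,z\rangle-\kappa$. For distinct points, (11) gives

$$r(z)+r(z')=\|z-z'\|^2>0.$$

Root the tree at a point $z_o$ which minimizes $r$. Then $r>0$ at all other points. If there is a loop $*$, then $r(g_*)=0$, so $z_o=g_*$.

For each non-loop $v$, let $z_v$ be its end farther from the root. This matches the non-loops with $P\setminus\{z_o\}$, so the other end of $v$ can be written $z_{c(v)}$. Put $c(*)=o$. The map $c$ defines an in-forest $F$, in which the loop, if present, is isolated.

Rescaling the $X_v$ changes neither the $g_v$ nor the ends. We may therefore assume that $Y_v=z_v-z_{c(v)}$ for non-loops and that $X_*=z_o$. Define

$$e_v=1,\quad m_v=1/r(z_v),\quad w_v=z_v-z_o\qquad\text{for non-loops},$$

$$e_*=0,\quad m_*=1,\quad w_*=Y_*,\quad z_*=z_o.$$

These $w_v$ satisfy (5), so they are the basis dual to the errors $N_v$ of $F$.

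We have $\langle m_uz_u,w_v\rangle=\delta_{uv}$ for all $u,v\in V$. For $v\ne*$ this follows from (11), together with $r(z_o)=0$ when $u=*$. For $v=*$ it follows from (10) and $\langle X_*,Y_*\rangle=1$. Hence $N_u=m_uz_u$, and

$$\langle N_u,N_v\rangle=e_vm_v\delta_{uv}+\kappa m_um_v.$$

This is (3). In the ordinary case the determinant of this Gram matrix is $(1+\kappa\sum m_v)\prod m_v$, which gives the required inequality on $\kappa$.

Finally, $\langle z_o,N_v\rangle=\kappa m_v$ for all $v$. Thus $\langle z_o,x\rangle=\ell$, and $\langle z_v,x\rangle=x_v+\ell$ for non-loops. For a non-loop $v$ we have $2g_v=z_v+z_{c(v)}$, so (7) gives

$$T(Y_v,x,x)=\langle z_v,x\rangle^2-\langle z_{c(v)},x\rangle^2.$$

Summing along the path to the root yields $T(w_v,x,x)=(x_v+\ell)^2-\ell^2$. For the loop, (7) gives $T(w_*,x,x)=2\ell x_*$. This is (6), and Lemma 3.5 gives (4). ∎

To treat an arbitrary set $W$, we separate a connected family of passing vectors from the rest of $H$. Call a set of vectors *connected* if the graph joining its non-orthogonal pairs is connected.

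**Lemma 5.1.** *Suppose that a subspace $J\subseteq H$ has a connected basis of passing vectors. Then there is a linear form $h$ on $J^\perp$ such that*

$$T(y,z,z')=0,\qquad T(z,y,y')=h(z)\langle y,y'\rangle\qquad(y,y'\in J;\ z,z'\in J^\perp). \tag{12}$$

*For any subspace $J$ satisfying (12), a vector of $J$ passes for $T$ if and only if it passes for the restriction $T|_J$.*

*Proof.* The first identity follows by applying (2) to each basis vector.

For $z\in J^\perp$, let $A_z$ be the self-adjoint operator on $J$ representing $T(z,\cdot,\cdot)$. If $y$ is a basis vector, then (2) gives $\langle A_zy,y'\rangle=0$ for all $y'\in J\cap y^\perp$. So $y$ is an eigenvector of $A_z$. Non-orthogonal eigenvectors have equal eigenvalues, so $A_z$ is a scalar $h(z)$. This scalar is linear in $z$.

For the last claim, write $x=z+y'$ with $z\in J^\perp$ and $y'\in J$. For $y\in J$ we have $\langle y,x\rangle=\langle y,y'\rangle$ and

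$$T(y,x,x)=2h(z)\langle y,y'\rangle+T(y,y',y').$$

So $T(y,x,x)$ vanishes for all $x\perp y$ exactly when it vanishes for all such $x$ in $J$. ∎

*Proof of Theorem 3.3.* Suppose that every vertex of $W$ passes. Then (12) holds for each $H_C$. Expand $f(z+\sum y_C)$ trilinearly. The first identity in (12) removes every term in which some $y_C$ occurs exactly once. The second identity evaluates the terms $T(z,y_C,y_C)$. This proves condition 1. Every vertex of $(S_C,T_C)$ passes, so Lemma 3.6 gives condition 2.

Conversely, condition 1 implies (12) for each $H_C$, with $h_C$ extended by zero on the other blocks. By condition 2 and Lemma 3.5, each $Y_v$ with $v\in C$ passes for $T|_{H_C}$. By Lemma 5.1 it passes for $T$. ∎

*Proof of Corollary 3.7.* If $T=0$, every vertex passes. Suppose that every vertex passes and $T\ne0$, and use the notation from the proof of Lemma 3.6.

Along a cycle of $\Gamma$, the differences of consecutive points $a_{ij}$ are multiples of distinct $Y_i$ and sum to zero. So all vertices of the cycle have a common end $z$. If two non-loops have ends $z,z'$ and $z,z''$, then (11) gives $\langle z-z',z-z''\rangle=r(z)$. They are therefore adjacent exactly when $r(z)\ne0$.

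The cycle has two consecutive non-loops, so $r(z)\ne0$. Hence there is no loop at $z$, and the vertices of the cycle form a clique. This holds for every cycle, contrary to the hypothesis. ∎

### 5.2 Proof of Theorem 3.8

Put $U=(u_{ijl})$, where $u_{ijl}=T(Y_i,Y_j,Y_l)$. The map $(S,T)\mapsto(K,U)$ is a regular involution of the set $\det S\neq0$. We take closures in this set and use the coordinates $(K,U)$.

**One tree.** Consider an ordinary count pair, and let $\tau$ be its tree on $V\cup\{o\}$. Restoring the scale factors, write $Y_i=d_i(w_i-w_{c(i)})$. For $v\in V\cup\{o\}$, define $\beta_v\in\mathbb R^V$ by

$$\beta_{vi}=d_i(\delta_{v,i}-\delta_{v,c(i)}).$$

Put $r_v=1/m_v$ for $v\in V$, and $r_o=-\kappa/(1+\kappa\sum m_v)$. Inverting the Gram matrix in (3) gives $\langle w_u,w_v\rangle=r_v\delta_{uv}+r_o$ for $u,v\in V$, and hence $\ell(w_u)=-r_o$.

The linear forms $\ell_v=x_v+\ell$, for $v\in V\cup\{o\}$, therefore satisfy $\ell_v(Y_i)=r_v\beta_{vi}$. We also have

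$$\langle Y_i,x\rangle=\sum_v\beta_{vi}\ell_v(x),\qquad T(Y_i,x,x)=\sum_v\beta_{vi}\ell_v(x)^2,$$

the second by (6). It follows that

$$K=\sum_vr_v\,\beta_v^{\otimes2},\qquad U=\sum_vr_v^2\,\beta_v^{\otimes3}. \tag{13}$$

The parameters $(r,d)$ range over a nonempty open subset of $\mathbb R^{2n+1}$. Moving the root only changes the signs of some $d_i$. So the closure $\mathcal Z_\tau$ of this family is irreducible and depends only on the edge-labeled tree. Its generic concentration graph is the line graph of $\tau$.

For $n=1$ the dimension of $\mathcal Z_\tau$ is $2$. For $n\ge2$ it is $2n+1$, because generic parameters can be recovered from (13). Indeed, if edges $i$ and $j$ meet at $v$, then $\beta_{vj}=k_{ij}^2/u_{iij}$. This determines $d$. The off-diagonal entries of $K$ then give $r$ at the inner vertices, and the diagonal entries give $r$ at the leaves.

Mixed count pairs also lie in these closures. To see this, take $e_*=1$, multiply $m_*$ by $M$, substitute $x_*/M$ for $x_*$, and let $M\to\infty$. The form $p_1$ is unchanged, while the contribution of $*$ to $p_2$ and $p_3$ tends to zero.

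**Covering $\mathcal Z$.** For any $B\subseteq V$ and any forest $\tau$ with edge set $V\setminus B$, let $\mathcal Z_{B,\tau}$ be the following variety of block diagonal $(K,U)$. On $B$, the matrix $K$ is arbitrary and $U=0$. On each tree of $\tau$, the block lies in the variety just constructed.

This variety is irreducible and has the dimension and generic graph stated in the theorem. By Theorem 3.3, Lemma 3.5 and Lemma 5.1, the union of all the $\mathcal Z_{B,\tau}$ is the closure of $\mathcal Z$.

Two kinds of choices are redundant.

- If $1\le|B|\le3$, we may replace $B$ by a star. For a star with at most three edges, the matrices $K$ in (13) are dense among symmetric matrices. The substitution $(r,d)\mapsto(s^2r,d/s)$ fixes $K$ and multiplies $U$ by $s$, and we let $s\to0$.
- Two single edges may be replaced by a path with two edges, since two independent Poisson counts form a count pair with that tree.

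So the choices listed in the theorem suffice.

**No further inclusions.** Suppose that $\mathcal Z_{B,\tau}\subseteq\mathcal Z_{B',\tau'}$ for two listed choices. Comparing generic concentration graphs shows that each block of the first lies in a block of the second.

Among four edges of a tree, either two are disjoint or all share a vertex. In (13), this forces either an entry $k_{ij}=0$ or a relation $k_{12}k_{34}=k_{13}k_{24}$. Since $K$ is arbitrary on $B$, a nonempty $B$ cannot lie in a tree of $\tau'$. Thus $B\subseteq B'$. No tree of $\tau$ lies in $B'$, because $U$ vanishes there. Hence $B=B'$.

Since $\tau$ has at most one single-edge tree, every tree of $\tau'$ with at least two edges contains the edges of such a tree of $\tau$. So $\nu(\tau)\ge\nu(\tau')$. The dimension formula and irreducibility now force the two varieties to be equal.

The line graphs of $\tau$ and $\tau'$ then agree. Their maximal cliques of size at least two are the sets of edges at the inner vertices, so $\tau=\tau'$. ∎

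### 5.3 Proof of Theorem 4.2

Partition the passing vectors into maximal connected sets. Their spans are mutually orthogonal. Let $\Phi$ be one of these sets, with span $J$.

The set $\Phi$ contains a connected basis of $J$. Indeed, suppose that a nonempty, connected, independent subset spans $J'\subsetneq J$. Since $\Phi$ is connected, some vector of $\Phi\setminus J'$ is not orthogonal to $J'$, and we may add it to the subset.

By Lemma 5.1, the passing vectors in $J$ are those of $T|_J$. If $T|_J=0$, we are in case 1. Otherwise Lemma 3.6, applied in $J$ to the dual of the connected basis, gives a count pair. Lemma 4.1 then gives case 2 or case 3.

If $J$ contains finitely many passing lines, it contains at most $\binom{b+1}2$. The dimensions $b$ add up to at most $n$, which gives the bound. ∎

## 6 Applications

### False sinks of a LiNGAM

The test of [6] identifies the sinks for generic parameters. When the errors are skewed, we can list all the exceptions. Write $\omega_i=\mathbb E[\varepsilon_i^2]>0$ and $\gamma_i=\mathbb E[\varepsilon_i^3]/\omega_i$.

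**Proposition 6.1.** *In a LiNGAM with nonzero edge weights and all $\gamma_i\ne0$, a vertex $i$ passes if and only if it is a sink, or it has exactly one child $j$ and $\gamma_j=\lambda_{ij}\gamma_i$.*

*Proof.* In the basis $N_i=\varepsilon_i/\gamma_i$, equations (3) and (4) hold with $\kappa=0$, $e_i=1$ and $m_i=\omega_i/\gamma_i^2$. The dual basis is $w_i=\gamma_i\varepsilon_i/\omega_i$. With $\Lambda=(\lambda_{ij})$, we have $K=(I-\Lambda)\operatorname{diag}(\omega)^{-1}(I-\Lambda)^T$ and $\varepsilon=(I-\Lambda)^TX$. Therefore

$$Y_i=\frac{w_i}{\gamma_i}-\sum_{i\to j}\frac{\lambda_{ij}}{\gamma_j}\,w_j.$$

Now apply Lemma 4.1. ∎

For such a false sink, $T(Y_i,X_i,X_j)=\lambda_{ij}\gamma_i\ne0$. Restoring the omitted columns $(j,i)$ to $L_i$ thus makes the test exact under the hypotheses of the proposition.

### Random vectors with linear regressions

Every pair in $\mathcal Z$ comes from a distribution whose regressions are exactly linear. So Theorem 3.3 also classifies the moments of these distributions.

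**Proposition 6.2.** *A pair $(S,T)$ lies in $\mathcal Z$ if and only if it consists of the second and third moments of a centered random vector for which every $\mathbb E[X_v\mid X_{V\setminus v}]$ is linear.*

*Proof.* Linearity means that $\mathbb E[Y_v\mid X_{V\setminus v}]=0$, and this implies (2).

Conversely, let $(S,T)\in\mathcal Z$. Write $q(\xi)=\xi^TS\xi$ and $f(\xi)=\sum t_{ijl}\xi_i\xi_j\xi_l$. Let $\varphi_S$ be the centered Gaussian density with covariance $S$. The ratio of $f(\partial)\varphi_{S/2}$ to $\varphi_S$ is bounded. So for small $\eta>0$, the function

$$\varphi_S-\eta f(\partial)\varphi_{S/2}$$

is a probability density. Its moment generating function is $\exp(q/2)+\eta f\exp(q/4)$. A vector $X$ with this density is centered and has moments $(S,6\eta T)$.

Differentiate along row $v$ of $K$. The derivative of $q$ is $2\xi_v$, and the derivative of $f$ is divisible by $\xi_v$ because $v$ passes. Hence $\mathbb E[Y_v\exp(\xi^TX)]=0$ for all complex $\xi$ with $\xi_v=0$. Uniqueness of Fourier transforms gives $\mathbb E[Y_v\mid X_{V\setminus v}]=0$.

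Finally, multiply $X$ by an independent scalar $R$ with $\mathbb E[R^2]=1$ and $\mathbb E[R^3]=1/(6\eta)$. The regressions stay linear, and the moments become $(S,T)$. ∎

### Causal orders under mean independence

Given an order of $V$, let $\varepsilon_i$ be the residual of $X_i$ after projection onto its predecessors. Call the order *compatible* if $T(\varepsilon_i,\varepsilon_i,\varepsilon_j)=0$ whenever $i$ precedes $j$. This is [11, Assumption 3.2] for third moments and a complete DAG.

**Proposition 6.3.** *If $S$ has no zero entry, then every order is compatible if and only if $T=0$ or $(S,T)$ is a count pair.*

*Proof.* The graph $\Gamma$ is connected, since otherwise $S$ would be block diagonal. By Theorem 3.3, it suffices to show that every order is compatible exactly when $(S,T)\in\mathcal Z$.

Let $(S,T)\in\mathcal Z$, and let $i$ precede $j$. Then $\varepsilon_j$ is a combination of the $Y_v$ with $v$ later than $i$. These $Y_v$ are orthogonal to $\varepsilon_i$, so (2) gives compatibility.

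Conversely, suppose that every order is compatible, and fix $v$. For $i\ne v$, an order starting with $i$ gives $T(Y_v,X_i,X_i)=0$, because $Y_v$ lies in the span of the later residuals. For distinct $i,j\ne v$, an order starting with $i,j$ likewise gives $T(Y_v,x,x)=0$ for $x=X_j-(s_{ij}/s_{ii})X_i$. Expanding and using $s_{ij}\ne0$, we obtain $T(Y_v,X_i,X_j)=0$. So $v$ passes. ∎

## 7 Discussion

We found all second and third moments for which a given set of vertices passes the sink test of [6]. After regression on the remaining variables, each connected set of passing vertices either has vanishing third moments or forms a count pair.

Theorem 3.8 concerns the closure of the real solutions with $S$ positive definite. We have not determined whether the maximal minors of the $L_v$ generate its ideal after saturation by $\det S$, or by all principal minors of $S$.

Symmetric errors call for the analogous test with fourth moments. For the inner product $\sum m_vx_v^2$, the quartic $\sum m_vx_v^4$ satisfies the Neumann condition on the hyperplanes $x_u=\pm x_v$ and $x_v=0$. A classification in that case must therefore include signed graphs as well as trees.
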